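# Inner reorthogonalization can destabilize Pythagorean block classical Gram–Schmidt

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pythagorean block classical Gram–Schmidt (`BCGS-PIP`) has loss of orthogonality $O(\varepsilon)\kappa^2$ whenever $O(\varepsilon)\kappa^2\le1$, where $\varepsilon$ is the unit roundoff and $\kappa$ is the condition number of the input. This holds even if the first block is factored by Cholesky QR. We show that with such a first block, reorthogonalizing the later blocks, as in `BCGS-PIPI+`, shrinks the range of $\kappa$ on which the method works at all. With any fixed number $r\ge2$ of passes per later block, the requirement becomes $O(\varepsilon)\kappa^\beta\le1$. The exponent is $\beta=4$ if the first block is factored by Cholesky QR, $\beta=3$ for modified Gram–Schmidt, and $\beta=2+1/(r-1)$ for shifted Cholesky QR. We prove that these exponents suffice, and we construct floating-point matrices showing that none can be lowered. The failure can also be silent: with Cholesky QR on the first block and $\varepsilon\kappa^2$ below a small constant, `BCGS-PIPI+` can meet only positive pivots and return a basis whose condition number is at least of order $\varepsilon^{3/2}\kappa^4$. The examples remain valid for the two-precision variant of `BCGS-PIPI+`.

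**Keywords:** Gram–Schmidt algorithm, low-synchronization, reorthogonalization, loss of orthogonality, lower bounds

**MSC:** 65F25, 65G50, 65Y20

**Novelty statement:** Sharp condition number exponents are determined for `BCGS-PIPI+` and its $r$-pass extensions with three common first-block routines. In all three cases, every fixed number of additional passes gives a smaller stability range than none.

## 1 Introduction

Pythagorean variants of block classical Gram–Schmidt project and normalize a block of vectors with a single synchronization. The basic method, `BCGS-PIP`, was analyzed by Carson, Lund, and Rozložník [3], who built on the single-column analysis in [9]. Carson, Lund, Ma, and Oktay [1] studied two reorthogonalized versions. `BCGS-PIP+` runs the whole method twice. `BCGS-PIPI+` merges the two loops, so that every block except the first receives two consecutive passes. In this manuscript we determine how far the hypothesis that [1] places on that first block can be relaxed.

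Let $\mathcal X=[X_1,\dots,X_p]\in\mathbb R^{m\times ps}$, $p\ge2$, have full column rank and 2-norm condition number $\kappa$. Let $\mathcal Q_k=[Q_1,\dots,Q_k]$ be the computed basis after $k$ blocks. We track the *loss of orthogonality* (LOO) and its one-sided part,
$$
\omega_k=\|I-\mathcal Q_k^T\mathcal Q_k\|,\qquad \omega_k^+=\max\{0,\|\mathcal Q_k\|^2-1\}\le\omega_k .
$$
The first block is factored by an *intraorthogonalization* routine `IO`. We consider Householder QR (`HouseQR`), modified Gram–Schmidt (`MGS`), Cholesky QR (`CholQR`), and one pass of shifted Cholesky QR (`ShCholQR`) [6]. A method *breaks down* if a Cholesky factorization meets a nonpositive pivot.

Suppose that $O(\varepsilon)\kappa^2\le1$ and that the factors returned by `IO` for a block $X$ satisfy
$$
\|X-QR\|\le O(\varepsilon)\|X\|,\qquad \|X^TX-R^TR\|\le O(\varepsilon)\|X\|^2 .
$$
All four routines qualify. Then `BCGS-PIP` has LOO at most $O(\varepsilon)\kappa^2$ [3, Theorem 3.4], and `BCGS-PIP+` has LOO at most $O(\varepsilon)$ [1, Corollary 1].

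The $O(\varepsilon)$ bound for `BCGS-PIPI+` assumes in addition that $\omega_1\le O(\varepsilon)$ [1, Corollary 3], as do the corresponding bounds for related methods [2, 4]. Since $\omega_p\ge\omega_1$, an $O(\varepsilon)$ bound plainly needs this assumption, and experiments with `CholQR` in [1, 2] illustrate the point. One might still expect a weak first block to cost only its own LOO, so that two passes are never much worse than one. We show that this is false.

The table lists exponents $\beta$ for which $O(\varepsilon)\kappa^\beta\le1$ guarantees completion with LOO at most $1/16$.

| `IO` | `BCGS-PIP`, `BCGS-PIP+` [1, 3] | `BCGS-PIPI+` | fixed $r\ge2$ passes |
|---|---|---|---|
| `HouseQR` | 2 | 2 [1] | 2 |
| `MGS` | 2 | **3** | **3** |
| `CholQR` | 2 | **4** | **4** |
| `ShCholQR` | 2 | **3** | **2 + 1/(r − 1)** |

We prove that the bold entries are sharp. For every sufficiently small $\varepsilon$, there is a floating-point matrix with $s=2$ and $\varepsilon\kappa^\beta$ bounded by a constant on which the method breaks down or has LOO above $1/8$. Its order is 6 for `MGS` and `CholQR`, and $O(\log\log\varepsilon^{-1})$ for `ShCholQR`.

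The closest earlier result is [1, Theorem 2], which gives $\omega_k\le17\omega_{k-1}+O(\varepsilon)$ when $(\omega_{k-1}+O(\varepsilon))\kappa^2$ is small. For $r=2$, it implies that the exponents for `MGS` and `CholQR` suffice, with constants exponential in $p$. Our upper bound replaces the accumulated factor $17^{p-1}$ by 4. It also separates the roles of $\omega_1$ and $\omega_1^+$, which is what yields the last row of the table.

Section 2 proves the upper bounds and Section 3 the lower bounds. Section 4 treats mixed precision and gives an example in double precision. Section 5 concludes, and routine verifications are collected in Appendix A.

All algorithmic quantities below are the computed ones. We assume binary arithmetic with rounding to nearest and no underflow or overflow. Matrix products, Cholesky factorizations, and triangular solves use the conventional algorithms, with any order of summation. The symbol $O(\varepsilon)$ stands for $\varepsilon$ times a polynomial in the dimensions, whose coefficients may depend on $r$. The constants $c_r,c_r',C_r>0$ depend only on $r$.

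## 2 Stability of `BCGS-PIP` with $r$ passes

Algorithm 1 is `BCGS-PIP` for $r=1$ and `BCGS-PIPI+` for $r=2$. We omit the assembly of the triangular factor, since it does not affect the basis.

> **Algorithm 1** (`BCGS-PIP` with $r$ passes)
>
> 1. $[Q_1,R_{11}]=\mathtt{IO}(X_1)$
> 2. **for** $k=2,\dots,p$
> 3. &emsp; $Y_0=X_k$
> 4. &emsp; **for** $i=1,\dots,r$
> 5. &emsp;&emsp; $C=\mathcal Q_{k-1}^TY_{i-1}$
> 6. &emsp;&emsp; $N_i=\operatorname{chol}(Y_{i-1}^TY_{i-1}-C^TC)$
> 7. &emsp;&emsp; $Y_i=(Y_{i-1}-\mathcal Q_{k-1}C)N_i^{-1}$
> 8. &emsp; $Q_k=Y_r$

Consider one pass $Y\mapsto(Y',N)$, that is, lines 5–7, against a basis $\mathcal Q$ with $\|\mathcal Q\|^2\le2$. Put $M=I-\mathcal Q\mathcal Q^T$, so that $\|M\|\le1$. By standard rounding-error bounds (Appendix A.1), the pass completes if
$$
\lambda_{\min}(Y^TMY)>\delta\|Y\|^2. \tag{1}
$$
Whenever it completes,
$$
N^TN=Y^TMY+F,\qquad \|F\|\le\delta\|Y\|^2, \tag{2}
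$$
$$
Y'N=MY+D,\qquad \|D\|\le\delta(1+\|Y'\|)\|Y\|. \tag{3}
$$
Here $\delta=10m^2\varepsilon$, and any larger value is also admissible. We assume $\delta\le1/128$ throughout. No higher-order terms are discarded.

### 2.1 A single block

Let $E=I-\mathcal Q^T\mathcal Q$, $\omega=\|E\|$, and $\omega^+=\max\{0,-\lambda_{\min}(E)\}$. Let $P$ be the orthogonal projector onto the range of $\mathcal Q$. If $(I-P)Y$ has full column rank, define
$$
\rho(Y)=\frac{\|Y\|}{\sigma_{\min}((I-P)Y)},\qquad
\tau(Y)=\max_{v\ne0}\frac{\|PYv\|}{\|(I-P)Yv\|}\le\rho(Y).
$$

The first lemma says that, up to roundoff, a Pythagorean pass transforms $E$ by a congruence. In exact arithmetic this is a one-step form of the identity $I-Q^TQ=R^{-T}(R^TR-X^TX)R^{-1}$ behind [3, 9]. It can also be viewed as a Wedderburn rank reduction of $M$ [5].

**Lemma 1.** *Let $\rho=\rho(Y)$ and $\tau=\tau(Y)$. Assume $\omega\le1/16$ and $(\delta+\omega^+)\rho^2\le1/16$. Then the pass completes, $\|Y'\|\le5/4$, and*
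$$
\tau(Y')\le2\omega\tau+3\delta\rho,\qquad \rho(Y')^2\le3(1+\omega\tau^2). \tag{4}
$$
*Moreover, there are $H$ and $\Delta$ with $\|H\|^2\le2\tau^2$ and $\|\Delta\|\le9\delta\rho^2$ such that*
$$
I-[\mathcal Q,Y']^T[\mathcal Q,Y']=[I,-H]^TE\,[I,-H]+\Delta. \tag{5}
$$

*Proof.* Put $Z=(I-P)Y$, so that $\|Y\|\|v\|\le\rho\|Zv\|$ for all $v$. On the range of $\mathcal Q$, the matrix $M$ has the eigenvalues of $E$. On the orthogonal complement it is the identity. Hence
$$
(1-\omega^+\rho^2)\|Zv\|^2\le v^TY^TMYv\le(1+\omega\tau^2)\|Zv\|^2 .
$$
Since $1-\omega^+\rho^2>\delta\rho^2$, condition (1) holds. By (2),
$$
\tfrac{15}{16}\|Zv\|^2\le\|Nv\|^2\le\left(\tfrac{17}{16}+\omega\tau^2\right)\|Zv\|^2. \tag{6}
$$
In particular, $\|Y\|\|N^{-1}\|\le\sqrt{16/15}\,\rho\le1.04\rho$.

Set $\widehat Y=YN^{-1}$, $W=M\widehat Y$, and $\widehat D=DN^{-1}$, so that $Y'=W+\widehat D$. The spectrum of $M$ lies in $[-\omega^+,1]$, so $M^2\preceq M+2\omega^+I$. Therefore
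$$
\|MYv\|^2\le\|Nv\|^2+(\delta+2\omega^+)\rho^2\|Zv\|^2\le\tfrac{17}{15}\|Nv\|^2,
$$
and $\|W\|\le1.07$. As $\delta\rho\le1/16$, (3) gives $\|Y'\|\le1.07+0.065(1+\|Y'\|)$. It follows that
$$
\|Y'\|\le\tfrac54,\qquad \|D\|\le\tfrac94\delta\|Y\|,\qquad \|\widehat D\|\le2.34\,\delta\rho. \tag{7}
$$

Applying $I-P$ and $P$ to (3), we obtain
$$
\|(I-P)Y'Nv\|\ge\tfrac{55}{64}\|Zv\|,\qquad
\|PY'Nv\|\le\left(\omega\tau+\tfrac94\delta\rho\right)\|Zv\|.
$$
Together with (6) and (7), these inequalities give (4).

Finally, let $H=\mathcal Q^T\widehat Y$. By (6), $\|H\|^2\le\frac{17}{15}\tau^2$. The identities $\mathcal Q^TM=E\mathcal Q^T$ and $M^2=M-\mathcal QE\mathcal Q^T$, combined with (2), yield
$$
\mathcal Q^TW=EH,\qquad W^TW=I-N^{-T}FN^{-1}-H^TEH .
$$
Thus (5) holds with
$$
\Delta=\begin{bmatrix}0&-\mathcal Q^T\widehat D\\ -\widehat D^T\mathcal Q&N^{-T}FN^{-1}-W^T\widehat D-\widehat D^TY'\end{bmatrix}.
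$$
Its norm is at most $1.07\delta\rho^2+(1.04+1.07+1.25)\cdot2.34\,\delta\rho\le9\delta\rho^2$. ∎

We next apply Lemma 1 to all passes on one block.

**Lemma 2.** *Let $r\ge2$, $\omega\le w\le1/16$, and $\varrho\ge\max\{2,\rho(Y_0)\}$. Assume $(\delta+\omega^+)\varrho^2\le1/16$, and put*
$$
t_i=\varrho\min\{1,(2w)^i+4\delta\}.
$$
*Then Lemma 1 applies to all $r$ passes, and (5) holds for $[\mathcal Q,Y_r]$ with*
$$
\|H\|^2\le2t_{r-1}^2,\qquad \|\Delta\|\le27\delta(1+wt_{r-2}^2)\le9\delta\varrho^2 .
$$
*If $P'$ is the orthogonal projector onto the range of $[\mathcal Q,Y_r]$, then $\|(I-P')Y_0\|\le3\cdot2^r\delta\|Y_0\|$.*

*Proof.* We have $3(1+\varrho^2/16)\le\varrho^2$ and $8w\delta+3\delta\le4\delta$. Induction with (4) therefore gives $\rho(Y_i)\le\varrho$ and $\tau(Y_i)\le t_i$. Also $\rho(Y_{r-1})^2\le3(1+wt_{r-2}^2)$, so Lemma 1 for the last pass gives the bounds on $H$ and $\Delta$.

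Let $d_i=\|(I-P')Y_i\|$, so that $d_r=0$. We have $(I-P')M=I-P'$, and (2) gives $\|N_i\|\le1.01\|Y_{i-1}\|$. By (3) and (7),
$$
d_{i-1}\le\left(1.01d_i+\tfrac94\delta\right)\|Y_{i-1}\|.
$$
Thus $d_{i-1}\le2d_i+3\delta$ for $i\ge2$, and $d_0\le(2d_1+3\delta)\|Y_0\|$. The last claim follows. ∎

### 2.2 Sufficient conditions

A congruence preserves the semidefinite order. Relation (5) therefore lets us bound $\omega_k^+$ separately from $\omega_k$.

**Theorem 1.** *Let $r\ge2$, suppose $\|X_1-Q_1R_{11}\|\le3\delta\|X_1\|$, and put $w=4\omega_1+108p\delta$. There is a constant $c_r>0$ such that, if*
$$
(\omega_1^++p\delta)\kappa^2\le c_r
\qquad\text{and}\qquad
p\,(w+\delta\kappa^2)\,w^{2r-3}\kappa^2\le c_r, \tag{8}
$$
*then Algorithm 1 completes and $\omega_p\le w\le1/16$.*

*Proof.* Take $\varrho=2\kappa$ in the definition of $t_i$, and set $h=2t_{r-1}^2$ and $\eta=27\delta(1+wt_{r-2}^2)$. If $c_r$ is small enough, (8) implies $w\le1/16$, $3\cdot2^rp\delta\kappa\le1/2$, and
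$$
\begin{aligned}
ph&\le16p\kappa^2\big((2w)^{2r-2}+16\delta^2\big)\le\tfrac12,\\
2\omega_1+2p\eta&\le2\omega_1+54p\delta+216p\delta\kappa^2w\le w,\\
(\delta+2\omega_1^++2p\eta)\kappa^2&\le(2\omega_1^++55p\delta)\kappa^2+432p\delta\kappa^4\big(4^{r-2}w^{2r-3}+\delta^2\big)\le\tfrac1{64}.
\end{aligned} \tag{9}
$$
We show by induction that the first $k$ blocks are completed and that
$$
\omega_k\le w,\qquad (\delta+\omega_k^+)\varrho^2\le\tfrac1{16},\qquad
\|(I-P_k)X_j\|\le3\cdot2^r\delta\|\mathcal X\|\quad(j\le k).
$$
Here $P_k$ is the orthogonal projector onto the range of $\mathcal Q_k$. The case $k=1$ follows from the assumptions and (9).

Suppose the claim holds up to $k<p$. The matrix $[P_kX_1,\dots,P_kX_k,X_{k+1}]$ is within $\sigma_{\min}(\mathcal X)/2$ of $[X_1,\dots,X_{k+1}]$, so its smallest singular value is at least $\sigma_{\min}(\mathcal X)/2$. In particular, its first $ks$ columns span the range of $\mathcal Q_k$. Hence $(I-P_k)X_{k+1}v$ is the image under this matrix of a vector whose last block is $v$. This gives $\rho(X_{k+1})\le2\kappa$.

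Lemma 2 now applies and proves the third inequality for $k+1$. Since $\|[I,-H]\|^2=1+\|H\|^2$, relation (5) gives
$$
\omega_{k+1}\le(1+h)\omega_k+\eta,\qquad \omega_{k+1}^+\le(1+h)\omega_k^++\eta .
$$
The same recurrences hold at all earlier steps, and $(1+h)^p\le e^{1/2}<2$. Therefore $\omega_{k+1}\le2\omega_1+2p\eta$ and $\omega_{k+1}^+\le2\omega_1^++2p\eta$, and (9) closes the induction. ∎

Theorem 1 is strongest when $\omega_1^+=0$, which a shift ensures. Following [6], `ShCholQR` computes $R_{11}=\operatorname{chol}(X_1^TX_1+\alpha I)$ and $Q_1=X_1R_{11}^{-1}$. We allow any shift with
$$
10\delta\le\alpha/\|X_1\|^2\le O(\varepsilon)\le1 .
$$
The following lemma is proved in Appendix A.2.

**Lemma 3.** *`ShCholQR` completes with $\|X_1-Q_1R_{11}\|\le3\delta\|X_1\|$, $\omega_1^+=0$, and*
$$
\frac{\alpha}{5(\sigma_{\min}^2(X_1)+2\alpha)}\le\omega_1\le\frac{2\alpha}{\sigma_{\min}^2(X_1)} .
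$$

**Corollary 1.** *Fix $r\ge2$. Let $\beta=2$, $3$, $4$, or $2+1/(r-1)$ according as `IO` is `HouseQR`, `MGS`, `CholQR`, or `ShCholQR`. If $O(\varepsilon)\kappa^\beta\le1$, then Algorithm 1 completes and $\omega_p\le4\omega_1+O(\varepsilon)\le1/16$.*

*Proof.* Note that $\kappa(X_1)\le\kappa$. For `HouseQR` and `MGS`, we have $\omega_1\le O(\varepsilon)$ and $\omega_1\le O(\varepsilon)\kappa$, respectively, with relative residual $O(\varepsilon)$ [7, Chapter 19]. We enlarge $\delta$ to cover this residual if necessary. For `CholQR`, Lemma 1 with an empty basis gives $\omega_1\le9\delta\kappa^2$, and (7) bounds the residual.

In these three cases $w\le O(\varepsilon)\kappa^{\beta-2}$. The left sides in (8) are then at most $O(\varepsilon)\kappa^\beta$ and $O(\varepsilon)^2\kappa^{\beta+2}$. For `ShCholQR`, Lemma 3 bounds them by $O(\varepsilon)\kappa^2$ and $O(\varepsilon)^{2r-2}\kappa^{4r-2}=(O(\varepsilon)\kappa^\beta)^{2r-2}$. ∎

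## 3 Lower bounds

### 3.1 Test matrices

Let $s=2$, let $p\ge3$ be odd, and let $m=2p$. Write $J_k$ for the $k$th block column of $I_m$. Let $\sigma$ be a power of two with $128\varepsilon\le\sigma^2\le1/64$, and put
$$
\gamma=\frac{\varepsilon}{4\sigma^2}.
$$
For a $2\times2$ matrix $B$, define $\mathcal X(B,p)$ by
$$
X_1=J_1B,\qquad X_{2j}=J_{2j-1}+J_{2j},\qquad X_{2j+1}=X_{2j}+\sigma J_{2j+1}. \tag{10}
$$
As in the `piled` matrices of [1], a block can be a small perturbation of its predecessor. We use four choices of $B$:
$$
B_\pm=\begin{bmatrix}1&1\\0&\sigma(1\pm\gamma)\end{bmatrix},\qquad
B_{\rm M}=\begin{bmatrix}1&1\\\gamma\sigma&\sigma(1+\gamma)\end{bmatrix},\qquad
B_{\rm S}=\begin{bmatrix}1&0\\0&\sigma\end{bmatrix}.
$$
The next lemma is proved in Appendix A.3.

**Lemma 4.** *For each of these choices, $\mathcal X(B,p)$ has floating-point entries and $2/\sigma\le\kappa\le9/\sigma$. Let $T_1$ be the leading $2\times2$ block of $Q_1$.*

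1. *`CholQR` with $B_+$ gives $T_1=\operatorname{diag}(1,1+\gamma)$, so $2\gamma\le\omega_1^+=\omega_1\le3\gamma$.*
2. *`CholQR` with $B_-$ gives $T_1=\operatorname{diag}(1,1-\gamma)$, so $\omega_1^+=0$ and $\gamma\le\omega_1\le2\gamma$.*
3. *`MGS` with $B_{\rm M}$ gives $\gamma\sigma\le\omega_1^+\le\omega_1\le2\gamma\sigma$.*
4. *`ShCholQR` with $B_{\rm S}$ gives a diagonal $T_1$, and $\omega_1\ge\gamma$ if $2\alpha\le\sigma^2$.*

Only in Lemma 4 do we follow individual roundings. The arguments below hold for all later rounding errors within the standard bounds.

In this section we assume that `IO` preserves trailing zero rows, as these routines do. Then $\mathcal Q_k$ vanishes below its leading $2k\times2k$ block $T_k$, and
$$
M_k:=I-\mathcal Q_k\mathcal Q_k^T=\operatorname{diag}(K_k,I),\qquad K_k:=I-T_kT_k^T .
$$
The matrix $K_k$ has the same eigenvalues as $I-\mathcal Q_k^T\mathcal Q_k$. With $V_k$ of order 2, we partition
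$$
T_k=\begin{bmatrix}T_{k-1}&U_k\\0&V_k\end{bmatrix},\qquad
K_k=\begin{bmatrix}K_{k-1}-U_kU_k^T&-U_kV_k^T\\-V_kU_k^T&I-V_kV_k^T\end{bmatrix}. \tag{11}
$$

Reorthogonalization makes the second block almost perfectly orthogonal to the first. As a result, it leaves the error $K_1$ uncompensated.

**Lemma 5.** *Let $r\ge2$ and $\omega_1\le1/128$. On $\mathcal X(B,p)$, Algorithm 1 completes the second block, and*
$$
\omega_2^+\le2\omega_1^++36\delta,\qquad
\|K_2-\operatorname{diag}(K_1,0)\|\le120(\omega_1^2+\delta).
$$

*Proof.* Since $\rho(X_2)=\sqrt2$, Lemma 2 applies with $\varrho=2$ and $w=\omega_1$. It gives (5) with $\|H\|\le6\omega_1+12\delta<1$ and $\|\Delta\|\le36\delta$. The first bound follows.

Put $\xi=40(\omega_1^2+\delta)\le1/3$. By (5), both $T_1^TU_2$ and $I-U_2^TU_2-V_2^TV_2$ have norm at most $\omega_1\|H\|+36\delta\le6\omega_1^2+37\delta$. Hence
$$
\|U_2\|\le\xi,\qquad \|I-V_2V_2^T\|\le\tfrac43\xi,\qquad \|V_2\|\le\tfrac54 .
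$$
By (11), $\|K_2-\operatorname{diag}(K_1,0)\|\le\frac43\xi+\frac54\xi\le3\xi$. ∎

### 3.2 Breakdown

We first show that the restriction on $\omega_1^+\kappa^2$ in (8) cannot be removed.

**Theorem 2.** *Apply Algorithm 1 with any $r\ge2$ to $\mathcal X(B,3)$. If $\omega_1\le1/128$ and*
$$
\omega_1^+\ge\sigma^2+250(\omega_1^2+\delta), \tag{12}
$$
*then the first pass on the third block breaks down.*

*Proof.* By Lemma 5, $\|\mathcal Q_2\|^2\le2$. With $A=[I_2,I_2]^T$,
$$
X_3^TM_2X_3=\sigma^2I+A^TK_2A .
$$
By Lemma 5 again, this matrix is within $240(\omega_1^2+\delta)$ of $\sigma^2I+K_1$, whose smallest eigenvalue is $\sigma^2-\omega_1^+$. If the pass completed, then (2) and $\|X_3\|^2\le3$ would give
$$
\lambda_{\min}(N_1^TN_1)\le\sigma^2-\omega_1^++240(\omega_1^2+\delta)+3\delta<0,
$$
which is impossible. ∎

**Corollary 2.** *For all sufficiently small $\varepsilon$, there is a $6\times6$ floating-point matrix with $\kappa\le26\varepsilon^{-1/4}$ on which Algorithm 1 with `CholQR` breaks down for every $r\ge2$. The same holds for `MGS` with $\kappa\le36\varepsilon^{-1/3}$.*

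*Proof.* For `CholQR`, use $B_+$ and the largest power of two $\sigma$ with $\sigma^4\le\varepsilon/4$. For `MGS`, use $B_{\rm M}$ and the largest with $\sigma^3\le\varepsilon/8$. In both cases, Lemma 4 gives the bound on $\kappa$ and $2\sigma^2\le\omega_1^+\le\omega_1\le48\sigma^2$. Since $\delta=360\varepsilon=o(\sigma^2)$, condition (12) holds for small $\varepsilon$. ∎

*Remark 1.* A short calculation shows why one pass behaves differently. Let $T_1$ be diagonal, let $\lambda$ be a diagonal entry of $K_1$, and suppose all later arithmetic is exact. The corresponding column of $Q_2$ has entries $(\lambda^r,1)/\sqrt{1+\lambda^{2r-1}}$ in the two relevant rows. The corresponding pivot in the first pass on $X_3$ is therefore
$$
\sigma^2+\frac{\lambda\,(1-\lambda^{r-1})^2}{1+\lambda^{2r-1}} .
$$
For $r=1$, the nonorthogonality of $Q_2$ cancels the error in $Q_1$ exactly. Any further pass destroys this cancellation.

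### 3.3 Failure without breakdown

The experiments in [1] use a Cholesky routine that continues past negative pivots. Our next example applies to such implementations too, because all its pivots are positive.

Repeated classical projection applies powers of $M$; see, e.g., [8]. With rounding errors, the relations $Y_iN_i=MY_{i-1}+D_i$ telescope to
$$
Y_iN_i\cdots N_1=M^iY_0+\sum_{l=1}^iM^{i-l}D_lN_{l-1}\cdots N_1 . \tag{13}
$$

**Theorem 3.** *For each $r\ge2$ there is a constant $c_r'>0$ with the following property. Apply Algorithm 1 to $\mathcal X(B,3)$, and suppose that $\omega_1^+=0$, $0<\omega_1\le c_r'$, and $\delta\le c_r'\sigma^2$. Then no breakdown occurs, and*
$$
\sigma_{\min}(\mathcal Q_3)\le\frac{2\sigma}{\omega_1^{\,r-1/2}} .
$$

*Proof.* For small $c_r'$, Lemma 5 gives $\omega_2\le1/16$ and $\omega_2^+\le36\delta$. Since $\rho(X_3)\le2/\sigma$, Lemma 2 applies to the third block with $\varrho=2/\sigma$. All passes therefore complete. By (2) and (7), $\|Y_i\|\le2$, $\|N_i\|\le2$, and $\|D_i\|\le4\delta$.

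Let $R=N_r\cdots N_1$. Combining (2) for the last pass with (13) for $i=r-1$ gives
$$
\|R^TR-X_3^TM_2^{2r-1}X_3\|\le C_r\delta .
$$
With $A=[I_2,I_2]^T$, we have $X_3^TM_2^{2r-1}X_3=\sigma^2I+A^TK_2^{2r-1}A$. Put $\zeta=120(\omega_1^2+\delta)$. By Lemma 5,
$$
\|A^TK_2^{2r-1}A-K_1^{2r-1}\|\le2(2r-1)\zeta(\omega_1+\zeta)^{2r-2}\le C_r(\omega_1^{2r}+\delta),
$$
where the last step follows by treating $\delta\le\omega_1^2$ and $\delta>\omega_1^2$ separately. The matrix $K_1$ is positive semidefinite with norm $\omega_1$. Hence, for small $c_r'$,
$$
\|R\|^2\ge\sigma^2+\omega_1^{2r-1}-C_r(\omega_1^{2r}+2\delta)\ge\tfrac12\omega_1^{2r-1}.
$$

The last block row of (13) with $i=r$ gives $\|V_3R\|\le\sigma+C_r\delta\le\sqrt2\,\sigma$. Since $[0,V_3]$ is the last block row of the square matrix $\mathcal Q_3$,
$$
\sigma_{\min}(\mathcal Q_3)\le\sigma_{\min}(V_3)\le\frac{\|V_3R\|}{\|R\|}\le\frac{2\sigma}{\omega_1^{\,r-1/2}} . \qquad∎
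$$

**Corollary 3.** *Fix $r\ge2$ and apply Algorithm 1 with `CholQR` to $\mathcal X(B_-,3)$. If $\varepsilon\kappa^2$ is below a constant depending only on $r$, then no breakdown occurs and*
$$
\kappa(\mathcal Q_3)\ge\frac{\kappa}{18}\left(\frac{\varepsilon\kappa^2}{324}\right)^{r-1/2}.
$$

*Proof.* By Lemma 4, $\varepsilon\kappa^2/324\le\gamma\le\varepsilon\kappa^2/16$. Since $\gamma\le\omega_1\le2\gamma$ and $\delta/\sigma^2=1440\gamma$, Theorem 3 applies. Now use $\|\mathcal Q_3\|\ge1$ and $1/\sigma\ge\kappa/9$. ∎

Take $\varepsilon\kappa^2$ to be of the order of a small fixed constant. On this matrix, `BCGS-PIP` then returns a well-conditioned basis, and `BCGS-PIP+` has LOO $O(\varepsilon)$. The basis from `BCGS-PIPI+` has a condition number at least proportional to that of the input.

### 3.4 Arbitrary normalizations

With more blocks, the error can be amplified repeatedly. The next theorem allows any normalization factors $R_k$, so it is not limited to Pythagorean methods.

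**Theorem 4.** *Let $r\ge2$ and $p=2\ell+1$, where $r^\ell\ge\log_2(1/\sigma)$. Let $\mathcal Q_p$ be any block upper triangular matrix such that, for the blocks (10) and $k=2,\dots,p$,*
$$
Q_kR_k=M_{k-1}^{\,r_k}X_k+\Gamma_k,\qquad 2\le r_k\le r,\qquad \|\Gamma_k\|\le\sigma^2, \tag{14}
$$
*with integers $r_k$ and arbitrary $R_k\in\mathbb R^{2\times2}$. If $\omega_1\ge8\sigma^{1/(r-1)}$, then $\omega_p>1/8$.*

*Proof.* Suppose that $\omega_p\le1/8$. Then $\|K_k\|=\omega_k\le1/8$ for all $k$. Put $\nu=\sigma^{1/(r-1)}$, so that $\sigma\le\nu\le1/64$.

Write the first $2k$ rows of $X_k$ as $[A_k^T,b_kI]^T$, where $b_k=1$ for even $k$ and $b_k=\sigma$ for odd $k$. Splitting (14) in the same way gives
$$
U_kR_k=K_{k-1}^{r_k}A_k+\Gamma_k',\qquad V_kR_k=b_kI+\Gamma_k'' .
$$
The last matrix is nonsingular, and hence so is $R_k$. Thus $U_k=G_kV_k$, where
$$
G_k=(K_{k-1}^{r_k}A_k+\Gamma_k')(b_kI+\Gamma_k'')^{-1}. \tag{15}
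$$
By (11), $S_k:=V_kV_k^T$ has its eigenvalues in $[7/8,9/8]$, and the first $2(k-1)$ rows of $K_k$ are
$$
[\,K_{k-1}-G_kS_kG_k^T,\ -G_kS_k\,]. \tag{16}
$$

Let $\mu_j$ be the norm of the last block column of $K_{2j-1}$. Then $\mu_1=\omega_1\ge8\nu$. We claim that, for $j\le\ell$,
$$
\mu_j\ge8\nu\quad\Longrightarrow\quad\mu_{j+1}\ge(\mu_j/2)^r/\sigma. \tag{17}
$$
Write $\mu=\mu_j$. The hypothesis $\mu\ge8\nu$ gives $\sigma^2\le\mu/512$ and $\sigma^2\le\nu^r\le(\mu/2)^r/16$.

Consider first $k=2j$. Here $A_k$ is the last block column of the identity, so $\|K_{k-1}A_k\|=\mu$. Since $r_k\ge2$, (15) gives
$$
\|G_k\|\le\frac{\mu/8+\mu/512}{1-\sigma^2}\le\frac\mu7\le\frac1{56}.
$$
We have $A_{k+1}=[A_k^T,I]^T$, so by (16),
$$
\|K_kA_{k+1}\|\ge\|K_{k-1}A_k-G_kS_k(G_k^TA_k+I)\|
\ge\mu-\frac\mu7\cdot\frac98\cdot\frac{57}{56}\ge\frac{\mu}{\sqrt2}.
$$
The matrix $A_{k+1}/\sqrt2$ has orthonormal columns. Its range therefore contains a unit vector $a$ with $\|K_ka\|\ge\mu/2$. Because $K_k$ is symmetric, Jensen's inequality gives $\|K_k^qa\|\ge\|K_ka\|^q$ for every integer $q\ge1$. Consequently,
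$$
\|K_k^{r_{k+1}}A_{k+1}\|\ge\sqrt2\,(\mu/2)^r .
$$

For the next block, $b_{k+1}=\sigma$. By (15) and (16),
$$
\mu_{j+1}\ge\|G_{k+1}S_{k+1}\|
\ge\frac78\cdot\frac{(\sqrt2-\frac1{16})(\mu/2)^r}{\sigma+\sigma^2}
\ge\frac{(\mu/2)^r}{\sigma},
$$
which proves (17).

Set $x_j=\mu_j/(4\nu)$. Then $x_1\ge2$, and (17) gives $x_{j+1}\ge2^{r-2}x_j^r\ge x_j^r$ by induction. Hence $x_{\ell+1}\ge2^{r^\ell}\ge1/\sigma$, so $\mu_{\ell+1}\ge4\nu/\sigma\ge4$. This contradicts $\|K_p\|\le1/8$. ∎

To apply Theorem 4, consider a method that gives each block after the first between 2 and $r$ passes. Each pass is a classical projection $Y\mapsto Y-\mathcal Q(\mathcal Q^TY)$ followed by a normalization. We call the method *admissible* if one of the following holds.

- **(a)** Every normalization is either omitted or divides by the Cholesky factor of the Pythagorean or ordinary Gram matrix. The diagonal of that matrix may first be modified in any way, for example by a shift.
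- **(b)** Every pass preserves trailing zero rows and, when $\|\mathcal Q\|^2\le2$, satisfies $Y_iN_i=MY_{i-1}+D_i$ with $\|D_i\|\le O(\varepsilon)\|Y_{i-1}\|$ and $\|Y_i\|\|N_i\|\le2\|Y_{i-1}\|$.

Algorithm 1 is of type (a). Normalizing every pass by `HouseQR` gives a method of type (b).

**Corollary 4.** *Fix $r\ge2$ and an admissible method whose first block is factored by `CholQR` or `ShCholQR`. For all sufficiently small $\varepsilon$, there is a floating-point matrix of order $O(\log\log\varepsilon^{-1})$ with*
$$
\kappa\le102\,\varepsilon^{-(r-1)/(2r-1)}
$$
*on which the method breaks down or has LOO greater than $1/8$.*

*Proof.* Let $\sigma$ be the largest power of two with $\sigma^{2+1/(r-1)}\le\varepsilon/32$, and take the smallest $\ell$ allowed in Theorem 4. Use $B_-$ for `CholQR` and $B_{\rm S}$ for `ShCholQR`. The ratio $\sigma^2/\varepsilon$ grows like $\varepsilon^{-1/(2r-1)}$, while $m=O(\log\log\varepsilon^{-1})$. Thus any quantity of size $O(\varepsilon)$, including $2\alpha$, is eventually below $\sigma^2$. Lemma 4 gives the bound on $\kappa$ and $\omega_1\ge\gamma\ge8\sigma^{1/(r-1)}$.

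Suppose the method completes with $\omega_p\le1/8$. In case (b), $\|Y_i\|\|N_i\cdots N_1\|\le2^i\|X_k\|$. Then (13) gives (14) with $\|\Gamma_k\|\le O(\varepsilon)\le\sigma^2$.

In case (a), every $2\times2$ block of $Q_1,X_2,\dots,X_p$ is diagonal. Products, Cholesky factorizations, and triangular solves preserve this property in floating-point arithmetic. Each $N_i$ is therefore diagonal, and the normalization scales each column with entrywise relative error $O(\varepsilon)$. The two estimates in (b) then hold for each column separately, whatever the pivots are. Applying (13) column by column again gives (14).

In both cases we contradict Theorem 4. ∎

Corollaries 1, 2, and 4 together establish the bold entries of the table in Section 1.

## 4 Mixed precision and an example

The two-precision variant of `BCGS-PIPI+` [1, Algorithm 6] evaluates the Gram matrices, Cholesky factorizations, and triangular solves of the later blocks in a higher precision. It runs `IO` in the lower precision. Relations (1)–(3), Lemma 4, and the zero patterns used above remain valid with $\varepsilon$ equal to the unit roundoff of the lower precision. Corollaries 2–4 with $r=2$ therefore hold for this variant, however accurate the higher precision is.

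For a concrete case, take IEEE double precision, $\varepsilon=2^{-53}$, with $\sigma=2^{-14}$ and $\gamma=2^{-27}$:
$$
\mathcal X(B_+,3)=\left[\begin{array}{cc|cc|cc}
1&1&1&0&1&0\\
0&2^{-14}+2^{-41}&0&1&0&1\\
0&0&1&0&1&0\\
0&0&0&1&0&1\\
0&0&0&0&2^{-14}&0\\
0&0&0&0&0&2^{-14}
\end{array}\right].
$$
Here $\kappa<1.5\cdot10^5$ and $\varepsilon\kappa^2<3\cdot10^{-6}$. With `CholQR`, we have $\omega_1^+>2^{-26}=4\sigma^2$ and $250(\omega_1^2+\delta)<2^{-36}$. By Theorem 2, `BCGS-PIPI+` breaks down on this matrix in both uniform and mixed precision.

`BCGS-PIP` completes on the same matrix. Lemma 1 applies to its single pass on $X_2$, and (2) and (3) give
$$
X_2^TQ_2=N^T+(X_2^TD-F)N^{-1}.
$$
By (6) and (7), $\|N\|\le1.07$ and the last term has norm at most $7\delta$. Hence
$$
X_2^TM_2X_2=N^TN-F-(X_2^TQ_2)(X_2^TQ_2)^T
$$
has norm at most $18\delta$. Since $X_3^TM_2X_3=X_2^TM_2X_2+\sigma^2I$ and $\sigma^2>21\delta$, condition (1) holds for the third block.

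## 5 Conclusions

The assumption $\omega_1\le O(\varepsilon)$ in [1] secures the range of validity of `BCGS-PIPI+` as well as its final accuracy. With `CholQR` on the first block, that range shrinks from $\kappa\approx\varepsilon^{-1/2}$ to $\kappa\approx\varepsilon^{-1/4}$, up to dimensional factors. Shifting the first factorization raises the limit to $\varepsilon^{-(r-1)/(2r-1)}$ with $r$ passes, and no admissible normalization of the later blocks improves this exponent. We have not determined whether the factors of $p$ or the cross term $\delta w^{2r-3}\kappa^4$ in (8) are necessary. Neither affects these exponents.

The remedy is inexpensive. Applying `CholQR` twice to the first block, as in `BCGS-PIP2` [10], adds one synchronization to the entire factorization. It gives $\omega_1\le O(\varepsilon)$, and Theorem 1 then restores the full range $O(\varepsilon)\kappa^2\le1$.

## A Remaining proofs

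### A.1 Verification of (1)–(3)

Normalize $\|Y\|=1$ and put $\theta=m^2\varepsilon\le1/1280$. If $\mathcal Q$ has $j$ columns, then $j+s\le m$ and $s\le m/2$. A computed product $AB$ with inner dimension $d\le m$ has error at most $1.01d\varepsilon\|A\|_F\|B\|_F$ [7, Section 3.5]. The errors in $C=\mathcal Q^TY$ and in $Y^TY$ are therefore each at most $\theta$.

The error in $C$ changes $C^TC$ by at most $3\theta$. Forming and subtracting this product adds at most $2\theta$. The argument of the Cholesky factorization is thus within $6\theta$ of $Y^TMY$. The factorization completes if that argument has smallest eigenvalue above $2\theta$, and whenever it completes, its backward error is at most $\theta$ [7, Theorems 10.3 and 10.7]. This proves (1) and (2).

The computed $Y-\mathcal QC$ is within $4\theta$ of $MY$. The triangular solve has residual at most $\theta\|Y'\|$ [7, Theorem 8.5]. This proves (3).

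### A.2 Proof of Lemma 3

Drop the subscripts. The estimates in Appendix A.1 show that the factorization completes and that
$$
R^TR=X^TX+\alpha I+F,\qquad QR=X+D,
$$
where $\|F\|\le\delta\|X\|^2$ and $\|D\|\le\delta(1+\|Q\|)\|X\|$. Thus $R^TR\succeq X^TX+9\delta\|X\|^2I$, which gives $\|Q\|\le1+\frac13\sqrt\delta\,(1+\|Q\|)$. Hence $\|Q\|\le2$ and $\|D\|\le3\delta\|X\|$.

Next,
$$
R^T(I-Q^TQ)R=\alpha I+(F-X^TD-D^TX-D^TD).
$$
The term in parentheses on the right has norm at most $8\delta\|X\|^2\le4\alpha/5$. Therefore
$$
\tfrac\alpha5R^{-T}R^{-1}\preceq I-Q^TQ\preceq2\alpha R^{-T}R^{-1}.
$$
The claims follow from $\sigma_{\min}^2(X)\le\sigma_{\min}^2(R)\le\sigma_{\min}^2(X)+2\alpha$. ∎

### A.3 Proof of Lemma 4

The number $\gamma$ is a power of two in $[16\varepsilon,1/512]$, so all entries are representable. Each choice of $B$ satisfies $\|B\|\le3/2$ and $\|B^{-1}\|\le2/\sigma$.

If the terms $\sigma J_{2j+1}$ are deleted from (10), the nonzero part of the matrix is a direct sum of
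$$
\begin{bmatrix}B&I&I\\0&I&I\end{bmatrix}
\quad\text{and copies of}\quad
\begin{bmatrix}I&I\\I&I\end{bmatrix}.
$$
Hence $2\le\|\mathcal X\|\le5/2+\sigma\le3$. The last block row shows that $\sigma_{\min}(\mathcal X)\le\sigma$. With $z_{p+1}=0$, the solution of $\mathcal Xy=z$ is
$$
y_1=B^{-1}(z_1-z_2),\qquad y_{2j+1}=\frac{z_{2j+1}-z_{2j+2}}{\sigma},\qquad y_{2j}=z_{2j}-y_{2j+1}.
$$
Thus $\|y\|\le(\sqrt8/\sigma+1)\|z\|\le3\|z\|/\sigma$, which proves the bounds on $\kappa$.

For items 1 and 2, put $a=\sigma(1\pm\gamma)$. Then $a^2=\sigma^2\pm\varepsilon/2+\gamma\varepsilon/4$, so both $a^2$ and its rounded value are at distance less than $\varepsilon$ from $\sigma^2$. The number $1+\sigma^2$ is representable, and its neighbors are at distance $2\varepsilon$. The computed Gram matrix and Cholesky factor are therefore
$$
\begin{bmatrix}1&1\\1&1+\sigma^2\end{bmatrix}
\quad\text{and}\quad
\begin{bmatrix}1&1\\0&\sigma\end{bmatrix}.
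$$
The triangular solve is exact and gives $T_1=\operatorname{diag}(1,1\pm\gamma)$.

For item 3, the squared norm $1+\gamma^2\sigma^2$ of the first column rounds to 1. So does its inner product $1+\varepsilon(1+\gamma)/4$ with the second column. The projected second column is then exactly $(0,\sigma)^T$, and
$$
T_1=\begin{bmatrix}1&0\\\gamma\sigma&1\end{bmatrix},\qquad
T_1^TT_1-I=\begin{bmatrix}\gamma^2\sigma^2&\gamma\sigma\\\gamma\sigma&0\end{bmatrix}.
$$
The last matrix has largest eigenvalue at least $\gamma\sigma$ and norm at most $2\gamma\sigma$.

For item 4, all matrices involved are diagonal, and Lemma 3 gives $\omega_1\ge\alpha/(10\sigma^2)\ge\delta/\sigma^2\ge\gamma$. ∎
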